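# The Exact Cost of Pricing for Users Who Learn from Experience

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random experiences model of Erginbas et al. (2023), a user values an item at the average of her past experiences with it. The known regret bound for this model grows as $\sqrt T$. But how much must a provider actually lose because its users are still making up their minds? We answer this question to first order. In every market with nondegenerate experiences and no ties, the optimal regret is
$$3\kappa\sum_e(\mu_e\sigma_e^2n_e)^{1/3}+o(T^{1/3}).$$
Here $\mu_e$ and $\sigma_e^2$ are the mean and variance of the experiences of a user-item pair $e$, and $n_e$ counts the rounds in which that pair should be offered. The universal constant $\kappa$ comes from a Brownian first-passage problem. Knowing the distributions does not improve the leading term. For a single pair with unknown variance, we also obtain the finite-horizon rate $\Theta(\log\log T+(\sigma^2T)^{1/3})$. If the horizon is unknown, the optimal first term becomes $\log T/\log\log T$.

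## 1 Introduction

Erginbas et al. (2023) study a provider who repeatedly offers $M$ items to $N$ users, makes at most $L$ offers per round, and observes only which offers are accepted. With fixed valuations, they obtain regret $O(NM\log\log(LT))$. With valuations that are running averages of random experiences, they obtain $\widetilde O(\sqrt{NMLT})$.

The first model is the zero-variance case of the second, so it is natural to ask what the variance itself costs. Their lower bound does not say. It comes from the difficulty of choosing between nearly equal items, and it lets an oracle set the prices.

We show that, in a fixed market, setting the prices is the dominant cost. Good offers can be identified with polylogarithmic regret, but every sale moves the user's valuation. The provider can either leave a margin below it or risk rejections to find out where it went. The best policies follow a sawtooth: they cut the price after each rejection and then run through a rescaled copy of one fixed curve until the next rejection.

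### 1.1 Our contributions

- We determine the optimal regret of each market, including its leading constant, for arbitrary demand and endowment sequences. The algorithm knows neither the distributions nor the horizon. The lower bound allows knowledge of both.
- We give a finite-horizon bound for general markets whose leading term is $\sum_e(\sigma_e^2n_e)^{1/3}$, with no logarithmic factor.
- For one pair, we give a single algorithm that is order-optimal at every variance, including zero. We also determine the additional regret caused by an unknown horizon.

## 2 Related work

**Fixed valuations.** Kleinberg and Leighton (2003) prove that the optimal regret for one fixed valuation is $\Theta(\log\log T)$. Our searches by small upward steps come from their algorithm. Drutsa (2017) attains the same rate without knowing $T$. Theorem 6 shows that this is incompatible with optimal adaptation to the variance.

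**Moving valuations.** The closest work is Paes Leme et al. (2021). For martingale valuations with steps at most $\epsilon$, they bound the loss per round between $\Omega(\epsilon^{2/3})$ and $\widetilde O(\epsilon^{2/3})$. Substituting $\epsilon=1/t$ predicts our exponent $1/3$. We borrow two of their ideas: doubling and halving a guessed scale, and revealing the valuation after each rejection in the lower bound. Their upper bounds carry logarithmic factors and an additive $o(1)$ per round, so they give neither a leading constant nor the small-variance behavior. Feng and Rezaeimoghadam (2026) obtain $O((\sqrt{TV}+1)\log T)$ under a variation budget $V$, which gives $\widetilde O(\sqrt T)$ here. Chawla et al. (2016) give constant-factor approximations for values that evolve with use.

**Multi-item markets.** As in Erginbas et al. (2023), we choose offers optimistically, using the standard semi-bandit argument (Kveton et al., 2015). Their Theorem 4 states a worst-case lower bound of $\Omega(\sqrt{NMLT})$ for all $L\le M$. Its proof reduces to choosing $L$ of $M$ items and therefore needs a nontrivial choice. Theorem 5 below shows that the statement fails at $N=M=L=1$.

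## 3 Problem setting

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We assume $T\ge16$.

An offer is a set $X$ of user-item pairs. In round $t$ it must belong to a family $\mathcal X^t$: each available item is offered at most once, and no user's demand is exceeded. These families are fixed in advance, and their members have size at most $L$.

Each pair $e$ has i.i.d. experiences in $[0,1]$ with mean $\mu_e$ and variance $\sigma_e^2$, independently of other pairs. Its *count* is its number of sales so far. At count $m\ge1$, its valuation $v_e(m)$ is the average of its first $m$ experiences. The initial valuation $v_e(0)\in[0,1]$ is arbitrary. A price is accepted exactly when it is at most the current valuation.

**Definition 1.** The regret $\mathcal R(T)$ is $\mathrm{OPT}$ minus the provider's revenue, where $\mathrm{OPT}$ is the largest revenue attainable with all experiences known in advance.

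**Assumption 1 (No ties).** There is $\Delta\in(0,1]$ such that, in every round, the maximizer $X_*^t$ of $\sum_{e\in X}\mu_e$ over $\mathcal X^t$ beats every other feasible offer by at least $\Delta$.

There are finitely many sets of pairs. Hence almost every matrix of means satisfies Assumption 1 for all demand and endowment sequences. We write $n_e=|\{t\le T:e\in X_*^t\}|$.

Our algorithms may prescribe a negative price. It is posted as zero, which gives the same feedback and more revenue.

### 3.1 Summary of results

| Setting | Expected regret | Theorems |
|---|---|---|
| Fixed market, $T\to\infty$ | $3\kappa\sum_e(\mu_e\sigma_e^2n_e)^{1/3}+o(T^{1/3})$ | 1, 2 |
| Market, finite $T$ | $O(\sum_e(\sigma_e^2n_e)^{1/3}+NML\Delta^{-1}\log^2T)$ | 4 |
| One pair, $T$ known | $\Theta(\log\log T+(\sigma^2T)^{1/3})$ | 5, 6 |
| One pair, $T$ and $\sigma$ unknown | $O(\log T/\log\log T+(\sigma^2T)^{1/3})$, first term optimal | 5, 6 |

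## 4 Methodology

### 4.1 Selecting the offers

Each pair runs its own pricing rule, which advances only when the pair is offered. The rule occasionally *reports* its count $m$ and an estimate $a$ of its valuation at that count.

**Algorithm 1: Optimistic offers.** In round $t$:

1. Give each pair the index $a+(21+\sqrt{2\log t})/\sqrt m$, using its latest report. Use index $1$ if it has not reported.
2. Choose $X^t\in\mathcal X^t$ with the largest total index.
3. Price each pair in $X^t$ by its own rule.

When discussing one pair, we drop the subscript $e$ and write $v_m$ for its valuation at count $m$.

### 4.2 Exact regret in a fixed market

**Assumption 2.** Every pair has $\sigma_e>0$.

Over $\ell\ll m$ sales, the valuation moves by about $s=\sigma\sqrt\ell/m$. Keeping this margin costs $\ell s$, while a rejection costs about $\mu$. The two balance at $\ell=(\mu m/\sigma)^{2/3}$. In these units, the valuation looks like a standard Brownian motion $B$ and a rejection costs one.

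**Definition 2.** A *curve* is a right-continuous function $f$ that is real-valued with finitely many constant pieces on some bounded interval $[0,H)$, and equals $+\infty$ afterwards. Put
$$\tau_f=\inf\{t:B_t<f(t)\},\qquad A(f)=\mathbb E\int_0^{\tau_f}(B_t-f(t))\,dt.$$
For $f(0)<0$, let $\kappa(f)=(1+A(f))/\mathbb E\tau_f$. Define $\kappa=\inf_f\kappa(f)$.

**Algorithm 2: Pricing along a curve $f$ with $f(0)<0$.** Sell three times at price $0$ and set $a=0$. Report $(a,m)$ whenever $a$ is set. Then repeat the following with $j=\lceil\log_2m\rceil$, where $m$ is the current count.

1. If calibration $j$ has not been performed, *calibrate* by taking $j^2+1$ readings.
   - A reading at count $m$ starts at price $a+3/m$ and lowers the price by $1/(jm)$ after each rejection.
   - When a price $p$ is accepted, record $mp$ and set $a=p-1/(m+1)$.
   - Let $\hat\mu,\hat\sigma$ be the empirical mean and standard deviation of the $j^2$ successive differences of the records, clipped to $[1/j,1]$.
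2. Otherwise, run a *cycle* with $\ell=(\hat\mu m/\hat\sigma)^{2/3}$ and $s=\hat\mu/\ell$. Offer
$$p_0=a+sf(0),\qquad p_k=\min\Big\{a+sf(k/\ell),\ p_{k-1}+\frac2{m+k}\Big\}$$
until some $p_\nu$ is rejected. Set $a=p_{\nu-1}-1/(m+\nu)$.

The limit on price increases makes a single rejection locate the valuation to within $3/m$.

**Theorem 1 (Upper bound for a fixed market).** *Under Assumptions 1 and 2, Algorithm 1 with pricing by Algorithm 2 satisfies*
$$\mathbb E\mathcal R(T)\le3\kappa(f)\sum_e(\mu_e\sigma_e^2n_e)^{1/3}+o(T^{1/3}).$$

*Proof.* See Appendix B.2. □

**Theorem 2 (Lower bound for a fixed market).** *Under Assumptions 1 and 2, uniformly over randomized policies that may know $T$, the distributions and all the families $\mathcal X^t$,*
$$\mathbb E\mathcal R(T)\ge3\kappa\sum_e(\mu_e\sigma_e^2n_e)^{1/3}-o(T^{1/3}).$$

*Proof.* See Appendix B.3. □

Since $\kappa(f)$ can be arbitrarily close to $\kappa$, the two bounds match. We do not have a closed form for $\kappa$, but it lies between $1.05$ and $1.89$.

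**Proposition 3.** $(3\pi/8)^{1/3}\le\kappa\le(27/4)^{1/3}$.

*Proof.* See Appendix B.4. □

### 4.3 Finite horizons and unknown variance

For bounds that are uniform over distributions, we adapt the time scale directly. The procedure $\mathrm{Block}(p,\ell)$ has two parts.

- *Hold:* start at price $p$ and lower the price by $1/\ell$ after each rejection, until $\ell$ sales occur.
- *Climb:* raise the price by $1/\ell$ before each further offer, and return the first rejected price.

**Algorithm 3: Adaptive blocks.** Sell six times at price $0$. Set $b=2$ and $\ell=1$, and repeat:

1. Report $(b,m)$ and compute $b'=\mathrm{Block}(b-4/\ell,\ell)$.
2. Call the block *quiet* if its hold had no rejection and $b'\le b+1/\ell$. Otherwise call it *noisy*.
3. Halve $\ell$ if the block was noisy. Double $\ell$ if it was quiet and the count is now at least $12\ell$. Set $b=b'$.

**Theorem 4 (Finite-horizon upper bound).** *Under Assumption 1, Algorithm 1 with pricing by Algorithm 3 satisfies*
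$$\mathbb E\mathcal R(T)\le C\sum_e(\sigma_e^2n_e)^{1/3}+C\,\frac{NML\log^2T}{\Delta}.$$

Now let one pair be available in every round. To recover the fixed-valuation rate, we treat its valuation as fixed until the feedback shows otherwise. Take $t_0=16$ and $t_{j+1}=\rho_jt_j$, with integers $4\le\rho_j\le t_j/4$. Put $\delta_j=16/t_j$.

**Algorithm 4: Search until the valuation moves.** Set $p_0=0$. In phase $j=0,1,\dots$:

1. Offer $p_j$ until the count is $t_j$.
2. Climb in steps of $\delta_{j+1}$ until a price $b$ is rejected. Set $p_{j+1}=b-2\delta_{j+1}$.

An *alarm* occurs if $p_j$ is rejected or $p_j+3\delta_j$ is accepted. In that case, stop the phases and set $b=\mathrm{Block}(p_j,t_j)$. Let $\ell$ be the largest power of two at most $t_j/6$, and enter the loop of Algorithm 3.

**Theorem 5 (Upper bounds for one pair).** *For every experience distribution, Algorithm 4 satisfies the following.*

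*(a) With $\rho_j=\max\{4,\lfloor\min(t_j,T/t_j)^{1/16}\rfloor\}$, we have $\mathbb E\mathcal R(T)\le C(\log\log T+(\sigma^2T)^{1/3})$.*

*(b) With $\rho_j=\max\{4,\lfloor(\log t_j)^{1/16}\rfloor\}$, we have $\mathbb E\mathcal R(T)\le C(\log T/\log\log T+(\sigma^2T)^{1/3})$ for all $T$.*

*Proof.* See Appendix C.3. □

**Theorem 6 (Lower bounds for one pair).**

*(a) Let $T\ge C$ and $0\le\sigma\le1/4$. Every randomized policy has $\mathbb E\mathcal R(T)\ge c(\log\log T+(\sigma^2T)^{1/3})$ on some instance of variance at most $\sigma^2$.*

*(b) Suppose one randomized policy has $\mathbb E\mathcal R(T)\le g(T)+C_0(\sigma^2T)^{1/3}$ for all $T$ and all instances, where $g$ is nondecreasing and $C_0$ is any constant. Then $g(T)=\Omega(\log T/\log\log T)$.*

*Proof.* See Appendix C.4. □

## 5 Conclusion

In a fixed market without ties, the leading cost of selling to users who learn from experience is the cost of following their valuations. It separates across pairs and depends on each distribution only through $\mu\sigma^2$. We leave open the explicit value of $\kappa$ and the exact regret of markets with ties.

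## References

Chawla, S., Devanur, N. R., Karlin, A. R., and Sivan, B. (2016). Simple pricing schemes for consumers with evolving values. *SODA*.

Drutsa, A. (2017). Horizon-independent optimal pricing in repeated auctions with truthful and strategic buyers. *WWW*.

Erginbas, Y. E., Courtade, T., Ramchandran, K., and Phade, S. (2023). Online pricing for multi-user multi-item markets. *NeurIPS*.

Feng, Y. and Rezaeimoghadam, A. (2026). Optimal contextual pricing in non-stationary environments. arXiv:2610.39803.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.

Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory of Probability and Its Applications*, 10(2).

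Paes Leme, R., Sivan, B., Teng, Y., and Worah, P. (2021). Learning to price against a moving target. *ICML*. arXiv:2106.04689.

## A Reduction to Individual Pairs

When analyzing one pair, we condition on the policy's randomness and on the experiences of all other pairs. Everything up to and including the offers at count $m$ is then determined by the pair's experiences $z_1,\dots,z_m$. Later experiences are therefore i.i.d. given this past.

With $S_k=\sum_{i=1}^k(z_{m+i}-\mu)$, we have
$$|v_{m+1}-v_m|\le\frac1{m+1},\qquad v_{m+k}-v_m=\frac{S_k-k(v_m-\mu)}{m+k}.\tag{1}$$

Let $k_e$, $r_e$ and $m_e=k_e-r_e$ be the numbers of offers, rejections and sales of $e$ in $T$ rounds. Let $U_e$ be its *surplus*, the sum of valuation minus price over its sales. Put $\Gamma=\sum_e\mu_e(n_e-k_e)$, and let $K$ count the rounds with $X^t\ne X_*^t$. Assumption 1 gives
$$K\le\Gamma/\Delta,\qquad |k_e-n_e|\le K,\qquad\sum_e|k_e-n_e|\le2LK.\tag{2}$$

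**Lemma 7.** *For $0<\eta\le\Delta/(4L)$, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le NM/\eta$ such that every policy satisfies*
$$\sum_e[U_e+(\mu_e-\eta)r_e]+\tfrac12\Gamma-\Xi\ \le\ \mathcal R(T)\ \le\ \sum_e[U_e+(\mu_e+\eta)r_e]+\tfrac32\Gamma+2\Xi.$$

*Proof.* Let $\Xi=\sum_e\sum_{m\ge0}(|v_e(m)-\mu_e|-\eta)_+$. By Hoeffding's inequality, each pair contributes at most $1+\int_\eta^1\sum_{m\ge1}2e^{-2my^2}dy\le1/\eta$ in expectation.

Put $G_e(k)=\sum_{m<k}v_e(m)$. The revenue is $\sum_e(G_e(m_e)-U_e)$. By (2),
$$\Big|\sum_e(G_e(n_e)-G_e(m_e))-\Gamma-\sum_e\mu_er_e\Big|\le\eta\sum_e|n_e-m_e|+\Xi\le\tfrac12\Gamma+\eta\sum_er_e+\Xi.$$
This also applies to the clairvoyant policy, which needs no rejections and leaves no surplus. Hence $0\le\mathrm{OPT}-\sum_eG_e(n_e)\le\Xi$. Combining the two bounds proves the lemma. □

**Lemma 8.** *Suppose each pricing rule first reports within six offers. Suppose also that its latest report always satisfies $|a-v_m|\le21/\sqrt m$ and $k\le C_1m$, where $k$ is its number of offers so far. Then Algorithm 1 has $\mathbb E\Gamma\le CNML\Delta^{-1}\log^2T$, with $C$ depending only on $C_1$.*

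*Proof.* Call round $t$ good if $|v_e(m)-\mu_e|\le\sqrt{2\log t/m}$ for all $e$ and all $1\le m\le t$. This fails with probability at most $2NMt^{-3}$, so the other rounds contribute $O(NML)$.

In a good round, the index of $e$ lies in $[\mu_e,\mu_e+w_e]$, where $w_e^2=C\log T/(k+1)$. The round's contribution $\Gamma_t$ to $\Gamma$ is thus at most $\sum_{e\in X^t}w_e$. It is either zero or at least $\Delta$, so
$$\Gamma_t\le\Gamma_t^2/\Delta\le(L/\Delta)\sum_{e\in X^t}w_e^2.$$
Summing over $k<T$ for each pair finishes the proof. □

## B Proofs for the Exact Regret

In this appendix, asymptotic notation may depend on the market and on $f$.

### B.1 Preliminary Lemmas

**Lemma 9.** *Algorithm 2 satisfies the conditions of Lemma 8. Let $\Lambda(n)$ be its surplus plus $\mu$ times its number of rejections, both taken over counts below $n$. If $\sigma>0$, then*
$$\mathbb E\Lambda(n)\le(3\kappa(f)+o(1))(\mu\sigma^2n)^{1/3}.$$

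*Proof.* **Deterministic bounds.** Whenever $a$ is set, we have $a\le v_m\le a+3/m$. This holds initially. A reading finds $p\le v_m<p+1/(jm)$ with at most $3j$ rejections, and $j\ge2$. In a cycle, $p_0<a$ is accepted, so $\nu\ge1$, and
$$v_{m+\nu-1}\ge p_{\nu-1},\qquad v_{m+\nu}<p_{\nu-1}+2/(m+\nu).$$
In both cases, (1) restores the invariant. Calibrations begun below count $n$ use $O(\log^4n)$ offers.

Let $|f|\le\beta$ on $[0,H)$, and put $k_1=\lceil H\ell\rceil$. Clipping ensures $\ell=m^{2/3+o(1)}$ and $s=m^{-2/3+o(1)}$ uniformly. Every price in a cycle is at least $a-\beta s$. So the margin $v_{m+k}-p_k$ at $k=k_1-1$ is at most $\beta s+(3+H\ell)/m$. From then on, step $k$ reduces the margin by at least $1/(m+k)$. Thus every cycle ends, and $\nu\le m^{2/3+o(1)}$. Each cycle has one rejection and at least one sale, so the conditions of Lemma 8 follow.

**One cycle.** Consider any sequence of starting states with $m\to\infty$, $\hat\mu\to\mu$, $\hat\sigma\to\sigma$ and $|v_m-\mu|\le m^{-2/5}$. Note that $s=\hat\sigma\sqrt\ell/m$. Define
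$$Z(t)=(v_{m+\lfloor\ell t\rfloor}-a)/s,\qquad P(t)=(p_{\lfloor\ell t\rfloor}-a)/s.$$
On $[0,H+1]$, the initial offset contributes $O(\ell^{-1/2})$ to $Z$, and the drift in (1) contributes $O(\sqrt\ell\,m^{-2/5})$. Both vanish. By Donsker's theorem and Skorokhod representation, we may assume $Z\to B$ uniformly on this interval, almost surely. By Doob's inequality, $\sup|Z|$ is bounded in $L^2$.

At grid times, $P\le f$. The permitted rate of increase of $P$ is of order $\sqrt\ell$. Hence $P=f$ on $[0,H)$ outside shrinking neighborhoods of the jumps, and $P(t)\to\infty$ for $t>H$.

Almost surely, $\inf_{t\le u}(B_t-f(t))>0$ for every $u<\tau_f$. Indeed, $f(0)<0$, and the minimum of $B$ over a fixed compact interval other than $\{0\}$ has no atoms. By right-continuity, there are also non-jump times $t>\tau_f$ arbitrarily close to $\tau_f$ with $B_t<f(t)$. These two facts give $\nu/\ell\to\tau_f$. By Fatou's lemma, $\liminf\mathbb E\nu/\ell\ge\mathbb E\tau_f$.

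The surplus before step $k_1$ is at most $\hat\mu\int_0^{\min(\nu,k_1)/\ell}(Z-P)\,dt$. The integrand is bounded by $\beta+\sup|Z|$, so the expectation of this expression tends to $\mu A(f)$.

If the cycle reaches step $k_1$, the preceding margin is $\gamma\le s(\beta+\sup|Z|)$. It then falls by at least $1/(2m)$ per step. The remaining surplus is at most $2m\gamma^2$, whose expectation is $O(ms^2)=o(1)$.

Finally, $(\mu\sigma^2)^{1/3}m^{-2/3}\ell\to\mu$. Since the sequence of states was arbitrary, for each $\varepsilon>0$ there are $\eta>0$ and $m_1$ such that
$$\mathbb E[\mu+\text{surplus}\mid\text{past}]\le(\kappa(f)+\varepsilon)(\mu\sigma^2)^{1/3}\,\mathbb E\Big[\sum_{k<\nu}(m+k)^{-2/3}\Bigm|\text{past}\Big]\tag{3}$$
whenever $m\ge m_1$, both estimates are $\eta$-accurate, and $|v_m-\mu|\le m^{-2/5}$.

**Summation.** Summing (3) over such cycles begun below count $n$ gives at most $(3+o(1))(\kappa(f)+\varepsilon)(\mu\sigma^2n)^{1/3}$.

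The other cycles cost $O(1)$ in expectation. This is clear for $m<m_1$. A cycle at count $m$ costs $O(m)$, while $\mathbb P(|v_m-\mu|>m^{-2/5})\le2e^{-2m^{1/5}}$. Calibration $j$ reads $j^2$ fresh experiences to accuracy $1/j$, so its estimates fail to be $\eta$-accurate with probability $e^{-\Omega(j^2)}$. The cycles using these estimates cost $O(2^j)$ in total. Both resulting series converge. □

The next lemma shows that no discrete price sequence does appreciably better than the Brownian optimum.

**Lemma 10.** *Let $W_k$ be a random walk from $0$ whose i.i.d. steps have mean $0$ and variance $1$. Given $\varepsilon,H>0$, the following holds for all sufficiently large real $\ell$. For every deterministic sequence $q_k\in\mathbb R\cup\{\infty\}$ with $q_k=\infty$ for some $k\le H\ell$, the time $\nu=\min\{k:W_k<q_k\}$ satisfies*
$$1+\ell^{-3/2}\,\mathbb E\sum_{k<\nu}(W_k-q_k)\ge\kappa\,\mathbb E\nu/\ell-\varepsilon.$$

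*Proof.* We may set $q_k=\infty$ after its first infinite entry. Fix $h,\beta,\eta>0$, and put $k_0=\lceil h\ell\rceil$. Define
$$Y=\frac{W_{k_0}}{\sqrt\ell},\qquad g(t)=\frac{q_{k_0+\lfloor\ell t\rfloor}}{\sqrt\ell},\qquad Z(t)=\frac{W_{k_0+\lfloor\ell t\rfloor}-W_{k_0}}{\sqrt\ell}.$$
Let $\theta=\inf\{t:Z(t)<g(t)-Y\}\le H$ and $I=\int_0^\theta(Z-g+Y)\,dt$. On the event $E=\{\nu\ge k_0\}$, we have $\nu=k_0+\ell\theta$, and the normalized sum in the lemma is at least $I$.

For large $\ell$, Donsker's theorem lets us couple $Z$ with $B$, independently of the first $k_0$ steps, so that the event
$$\Omega=\Big\{\sup_{[0,H]}|Z-B|\le\eta,\ \sup_{[0,H]}|B|<\beta\Big\}$$
fails with probability at most $\xi=\eta+\mathbb P(\sup_{[0,H]}|B|\ge\beta)$. The coupling does not depend on $q$.

Condition on the first $k_0$ steps, and let $f=\max\{g-Y+\eta,-\beta\}$. On $\Omega$,
$$\tau_f=\tau_{g-Y+\eta}\le\theta\le\tau_{g-Y-\eta},\qquad I\ge\int_0^{\tau_f}(B-f)\,dt.$$
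The last integral never exceeds $H(\beta+\sup|B|)$. Its expectation on $\Omega^c$ is therefore at most $\varepsilon_1=H(\beta\xi+2\sqrt{H\xi})$.

Every curve satisfies $1+A(f)\ge\kappa\mathbb E\tau_f$, since $\tau_f=0$ when $f(0)\ge0$. With $\varphi(y)=\mathbb E\tau_{g-y}$, we obtain, conditionally,
$$1+\mathbb EI\ge\kappa\varphi(Y-\eta)-\kappa H\xi-\varepsilon_1,\qquad\mathbb E\theta\le\varphi(Y+\eta)+H\xi.$$

The function $\varphi$ is nondecreasing with values in $[0,H]$. By the central limit theorem, for large $\ell$,
$$\mathbb E[\varphi(Y+\eta)-\varphi(Y-\eta)]\le H\sup_y\mathbb P(|Y-y|\le\eta)\le H\eta/\sqrt h.$$
Multiply the conditional bounds by $\mathbf 1_E$ and take expectations. This gives the claimed inequality with error at most $\kappa(k_0/\ell+H\eta/\sqrt h+2H\xi)+\varepsilon_1$. Choose $h$ small, then $\beta$ large, and then $\eta$ small. □

**Lemma 11.** *Let $0<\varepsilon<1/3$, and let pair $e$ have $\sigma>0$. There is $C_2$, depending only on $\varepsilon$ and the law of $(z_1-\mu)/\sigma$, such that with $m_0=\lceil C_2(\sigma/\mu+\mu^2/\sigma^2)\rceil$ every policy satisfies*
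$$\mathbb E[U_e+\mu r_e]\ge3(1-3\varepsilon)\kappa(\mu\sigma^2)^{1/3}\big(\mathbb Em_e^{1/3}-m_0^{1/3}\big)-\mu.$$

*Proof.* Put $H=2/\varepsilon$. Once the count reaches $m_0$, split the offers of $e$ into segments. A segment begun at count $m$ has scale $\ell=(\mu m/\sigma)^{2/3}$. It ends at a rejection, after $\lfloor H\ell\rfloor$ sales, or at the horizon, whichever comes first. Choose $C_2$ so that Lemma 10 applies and $1\le H\ell\le\varepsilon m$ for all $m\ge m_0$.

Given the past, the prices $p_0,p_1,\dots$ offered under continued acceptance are deterministic. Set
$$W_k=S_k/\sigma,\qquad q_k=((m+k)p_k-mv_m-k\mu)/\sigma,$$
with $q_k=\infty$ if there is no such offer or if $k\ge\lfloor H\ell\rfloor$. The segment then has exactly $\nu$ sales. For $k<\nu$,
$$v_{m+k}-p_k=\frac{\sigma(W_k-q_k)}{m+k}\ge(1-\varepsilon)\mu\ell^{-3/2}(W_k-q_k).$$

The left side in Lemma 10 is at least one, so that lemma also bounds it below by $(1-\varepsilon)\kappa\mathbb E\nu/\ell$. Hence, conditionally,
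$$\mu+\mathbb E[\text{surplus}]\ge(1-2\varepsilon)\kappa\mu\,\mathbb E\nu/\ell.$$
By Markov's inequality, $\mathbb P(\nu=\lfloor H\ell\rfloor)\le\varepsilon\mathbb E\nu/\ell$. Since $\kappa\ge1$ by Proposition 3,
$$\mathbb E\big[\text{surplus}+\mu\mathbf 1\{\nu<\lfloor H\ell\rfloor\}\big]\ge(1-3\varepsilon)\kappa(\mu\sigma^2)^{1/3}m^{-2/3}\,\mathbb E\nu.$$
Now sum over segments. The indicators add up to at most $r_e+1$, and the bounds $\nu m^{-2/3}\ge3((m+\nu)^{1/3}-m^{1/3})$ telescope. □

### B.2 Proof of Theorem 1

By Lemmas 8 and 9, both $\mathbb E\Gamma$ and $\mathbb EK$ are $O(\log^2T)$. Since $k_e\le n_e+K$,
$$U_e+\mu_er_e\le\Lambda_e(n_e+\lceil T^{0.9}\rceil)+T\,\mathbf 1\{K>T^{0.9}\}.$$
By Lemma 9 and Markov's inequality, the expectation is at most $3\kappa(f)(\mu_e\sigma_e^2n_e)^{1/3}+o(T^{1/3})$. In particular, $\mathbb Er_e=O(T^{1/3})$. Apply the upper bound of Lemma 7, and let first $T\to\infty$ and then $\eta\to0$. □

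### B.3 Proof of Theorem 2

It suffices to consider sequences of policies with $\mathbb E\mathcal R(T)=O(T^{1/3})$. Lemma 7 with $\eta<\min_e\mu_e$ then shows that $\mathbb EK$ and every $\mathbb Er_e$ are $O(T^{1/3})$. Since $m_e\ge n_e-K-r_e$, Jensen's inequality gives
$$\mathbb Em_e^{1/3}\ge n_e^{1/3}-\mathbb E(K+r_e)^{1/3}\ge n_e^{1/3}-O(T^{1/9}).$$
Insert this into Lemma 11 and use the lower bound of Lemma 7. Let $T\to\infty$, and then $\varepsilon,\eta\to0$. □

### B.4 Proof of Proposition 3

For the upper bound, consider the line $-a+bt$ with $a,b>0$. Its hitting time $\tau$ has mean $a/b$ and exponential tails. Itô's formula for $(a+B_t-bt)^2$ shows that the expected area is $A=(a^2+a/b)/(2b)$. The resulting ratio is
$$\frac ba+\frac a2+\frac1{2b},$$
which equals $(27/4)^{1/3}$ at $a=2^{1/3}$ and $b=2^{-1/3}$. Take curves that lie above this line by at most $1/n$ on $[0,n)$ and are infinite afterwards. Their expected areas are at most $A$, and their expected hitting times tend to $a/b$.

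For the lower bound, fix a curve and $w>0$. Write $Q(t)=\mathbb P(\tau_f>t)$ and $\Theta=\mathbb E\tau_f$. On $\{\tau_f>t\}$, the variable $B_t-f(t)$ is nonnegative. Its subprobability density is at most $1/\sqrt{2\pi t}$. For $t>w$, it is also at most $Q(t-w)/\sqrt{2\pi w}$.

A density on $[0,\infty)$ with mass $Q$ and height at most $d$ has first moment at least $Q^2/(2d)$. Using $x^2/y\ge2x-y$, we get
$$\sqrt{2/\pi}\;\mathbb E[B_t-f(t);\tau_f>t]\ge\begin{cases}\sqrt t-2\sqrt w\,(1-Q(t)),&t\le w,\\ \sqrt w\,(2Q(t)-Q(t-w)),&t>w.\end{cases}$$
Integration gives $A(f)\ge\sqrt{\pi w/2}\,(\Theta-4w/3)$. With $w=\Theta/4$,
$$\kappa(f)\ge\frac1\Theta+\sqrt{\frac{\pi\Theta}{18}}\ge\Big(\frac{3\pi}8\Big)^{1/3}.\qquad\square$$

## C Proofs for Finite Horizons

Here the *cost* of a set of offers is its surplus plus its number of rejections. Let $D_m=\sup_{k\ge m}|v_k-\mu|$. Running averages form a reverse martingale, so Doob's inequality gives
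$$\mathbb ED_m^2\le4\sigma^2/m.\tag{4}$$

### C.1 Preliminary Lemmas

**Lemma 12.** *For $k\ge1$, $w\ge1$ and $y\in\mathbb R$, we have $(\sigma\sqrt k+|y|)\,\mathbb P(|S_k-y|\le w)\le Cw$.*

*Proof.* Put $s=\sigma\sqrt k$. The claim is immediate if $s=0$ or $s+|y|\le2w$. Otherwise we use the nonuniform Berry–Esseen theorem (Nagaev, 1965):
$$|\mathbb P(S_k\le u)-\Phi(u/s)|\le\frac{C\,\mathbb E|z_1-\mu|^3}{\sigma^3\sqrt k\,(1+|u|/s)^3}.$$
Since $\mathbb E|z_1-\mu|^3\le\sigma^2$, the right side is at most $C/(s+|u|)$. The density of $\mathcal N(0,s^2)$ obeys the same bound. Finally, $s+|u|\ge(s+|y|)/2$ throughout $[y-w,y+w]$. □

For a block of Algorithm 3 begun at count $m$, define
$$x=\frac\ell m\big(\sigma\sqrt\ell+\ell\,|v_m-\mu|\big).$$

**Lemma 13.** *Suppose the loop of Algorithm 3 is entered at a count $\theta\le T$, with $\ell\ge\theta/60$ a power of two and*
$$b-3/\ell\le v_m<b,\qquad\ell\le m/6.\tag{5}$$
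*Let $x_1$ be the first value of $x$, and let $n\le T$ be the count at the horizon. These quantities may be random. Then the expected cost of the loop is at most*
$$C\,\mathbb E\Big[x_1+\log\frac{eT}\theta+(\sigma^2n)^{1/3}+\sum_{m=1}^n\sqrt{D_m/m}\Big],$$
*where the bracket is read as zero if the loop is never entered. Moreover, Algorithm 3 satisfies the conditions of Lemma 8 with an absolute $C_1$.*

*Proof.* **One block.** Put $\delta=1/\ell$. All prices exceed $-4\delta$, so the block has at most $2\ell+4\le6\ell$ sales. It ends at a count $m'\le2m$ with $b'-\delta-1/m'\le v_{m'}<b'$. Thus (5) persists.

Let $X=\ell\max_{k\le6\ell}|v_{m+k}-v_m|$. By (1) and Doob's inequality, $\mathbb E[X\mid\text{past}]\le6x$. If $X\le1$, the block is quiet by (5). In particular, $\ell=1$ is never halved.

The $i$th rejection in the hold occurs at a price at most $v_m-i\delta$, so there are at most $X$ such rejections. Each sale leaves surplus at most $(2X+4)\delta$. Hence the block has conditional expected cost $O(1+x)$.

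**Contraction.** In a quiet block, the price $b-4\delta$ is accepted at count $m+\ell-1$. A price at most $b+\delta$ is rejected at most five counts later. By (1) and (5), both $v_{m+\ell}$ and $v_{m'}$ are within $5\delta$ of $v_m$. Therefore
$$|S_\ell-\ell(v_m-\mu)|\le6m/\ell,$$
and Lemma 12 gives $x\,\mathbb P(\text{quiet}\mid\text{past})\le C$.

The next value $x'$ is at most $4(x+1)$ after a quiet block. After a noisy block, it is at most $2^{-3/2}(x+X/6)$. Thus
$$\mathbb E[x'\mid\text{past}]\le x/\sqrt2+C.$$
Let $J$ be the number of blocks begun within the horizon, and let the last one run to completion. Summing the contraction gives $\mathbb E\sum x\le C\,\mathbb E[x_1+J]$. It remains to bound $\mathbb EJ$.

**Counting blocks.** The number of doublings exceeds the number of halvings by at most $O(\log(eT/\theta))$. A quiet block without a doubling multiplies the count by at least $13/12$. So $J$ is at most twice the number of noisy blocks plus $O(\log(eT/\theta))$.

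Apply $\min(1,y)\le y^{2/3}$ to the first summand of $x$, and $\min(1,y)\le y^{1/2}$ to the second. This gives
$$\mathbb P(\text{noisy}\mid\text{past})\le\min(1,6x)\le6\ell h(m),\qquad h(m)=(\sigma/m)^{2/3}+\sqrt{D_m/m}.$$
The function $h$ is nonincreasing, and the intervals $[m,m+\ell)\subseteq[m,2m)$ of different blocks are disjoint. Hence $\sum_{\text{blocks}}\ell h(m)\le2\sum_{m\le n}h(m)$, which proves the cost bound.

**Reports.** Algorithm 3 starts with $\ell^2\ge m/48$. A noisy block has $1<X\le6\ell^2/m$, so $(\ell/2)^2>m'/48$. Doubling also preserves the inequality, and in the remaining case $\ell>m'/12$. Thus $|b-v_m|\le3/\ell\le21/\sqrt m$. Each block has at most $\ell+1$ rejections and between $\ell$ and $m$ sales, so $k\le Cm$. □

### C.2 Proof of Theorem 4

Apply Lemma 13 to each pair, with $\theta=6$ and $x_1\le1$. If $\sigma=0$, then $D_m=0$. Otherwise, the inequality $y\le a+y^4/a^3$ gives
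$$\sqrt{D_m/m}\le(\sigma/m)^{2/3}+D_m^2/\sigma^2.$$
By (4), it follows that $\mathbb E[U_e+r_e]\le C(\mathbb E(\sigma_e^2k_e)^{1/3}+\log T)$.

Take $\eta=\Delta/(4L)$. Using $y^{1/3}\le\eta y+1/\eta$ and (2),
$$\sum_e(\sigma_e^2k_e)^{1/3}\le\sum_e(\sigma_e^2n_e)^{1/3}+\Gamma/2+NM/\eta.$$
Lemmas 7 and 8 finish the proof. □

### C.3 Proof of Theorem 5

With one pair, $\mathrm{OPT}=\sum_{m<T}v_m$. If $r$ rounds have no sale, then
$$\mathcal R(T)=U+\sum_{m=T-r}^{T-1}v_m\le U+r.\tag{6}$$
So it suffices to bound the cost. Phase $0$ has no alarm and costs $O(1)$. Each phase $j$ ends by count $t_j+3\rho_j\le2t_j$.

Fix $j\ge1$, and write $t=t_{j-1}$, $\rho=\rho_{j-1}$ and $\omega=2D_{t-1}$. By (4), $\|\omega\|_2\le5\sigma/\sqrt t$. Let $E_j$ be the event that phase $j$ begins.

Just before this phase, $p_j+\delta_j$ was accepted and $p_j+2\delta_j$ was rejected. All later valuations therefore lie in
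$$[\,p_j+\delta_j-\omega,\ p_j+2\delta_j+\omega\,).$$
Consequently the phase costs $O(1+t_j\omega)$, and an alarm requires $\omega>\delta_j$. By Markov's inequality and $\min(1,y)\le\sqrt y$,
$$\mathbb P(\text{alarm in phase }j)\le C\rho^{1/2}(\sigma^2t)^{1/4}.\tag{7}$$

After an alarm, the prices in $\mathrm{Block}(p_j,t_j)$ are at least $p_j-\omega$, and they exceed $-2\delta_j$. That block has at most $3t_j$ sales and $t_j\omega+1$ rejections, so it also costs $O(1+t_j\omega)$. It ends at a count $\theta\in[t_j,5t_j]$ with $0<b-v_\theta\le2/t_j$. Lemma 13 then applies with $x_1\le\sigma\sqrt{t_j}+t_j\omega$.

Next we bound $\mathbb P(E_j)$. If $j\ge2$, phase $j-1$ began by count $t/2$, and $p_{j-1}$ was determined then. If that phase had no alarm, (1) gives
$$tp_{j-1}-1\le tv_t\le tp_{j-1}+48+3\rho.$$
The sum $tv_t$ includes at least $t/2$ fresh experiences. Lemma 12 thus yields $\sigma\sqrt t\,\mathbb P(E_j)\le C\rho$, which holds trivially for $j=1$. By Cauchy–Schwarz,
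$$\mathbb E\big[\mathbf 1_{E_j}(t_j\omega+\sigma\sqrt{t_j})\big]\le C\rho\,\sigma\sqrt t\,\mathbb P(E_j)^{1/2}\le C\rho^{3/2}(\sigma^2t)^{1/4}.\tag{8}$$

Finally, (4) gives $\mathbb E\sum_{m\le T}\sqrt{D_m/m}\le C(\sigma^2T)^{1/4}$. Combining Lemma 13 with (7) and (8),
$$\mathbb E\mathcal R(T)\le C(\sigma^2T)^{1/3}+C\sum_{j:t_j\le T}\Big(1+\rho_j^2(\sigma^2t_j)^{1/4}\log\frac{eT}{t_j}\Big).$$

**(a)** While $t_j\le\sqrt T$, each phase multiplies $\log t_j$ by at least $33/32$. Afterwards, each phase multiplies $\log(T/t_j)$ by at most $31/32$ and reduces it by at least $\log4$. So there are $O(\log\log T)$ phases. Since $\rho_j^2\le16(T/t_j)^{1/8}$ and the $t_j$ grow at least geometrically, the remaining sum is $O((\sigma^2T)^{1/4})$.

**(b)** There are $O(\sqrt{\log T})$ phases with $\log t_j\le\sqrt{\log T}$. Every later phase has $\log\rho_j\ge c\log\log T$. So there are $O(\log T/\log\log T)$ phases. The remaining sum is $O((\log T)^{1/8}(\sigma^2T)^{1/4})$. By Young's inequality, this is $O(\sqrt{\log T}+(\sigma^2T)^{1/3})$. □

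### C.4 Proof of Theorem 6

We treat a round without an offer as a rejection at price $2$.

**(a)** Kleinberg and Leighton (2003) prove that every randomized policy has expected regret $\Omega(\log\log T)$ against a fixed valuation drawn uniformly from $[0,1]$. Each such instance has variance zero.

For $\sigma>0$, let the experiences be $1/2\pm\sigma$ with equal probability, and let $v_0=1/2$. The standardized law does not depend on $\sigma$. Lemma 11 with $\varepsilon=1/6$ therefore has $m_0\le C/\sigma^2$, and it gives
$$\mathbb E[U+r/2]\ge c\,\sigma^{2/3}\,\mathbb E(T-r)^{1/3}-C\ge c\big((\sigma^2T)^{1/3}-\mathbb Er\big)-C.$$
All valuations are at least $1/4$, so (6) gives $\mathcal R(T)\ge U+r/4$. Hence $\mathbb E\mathcal R(T)\ge c(\sigma^2T)^{1/3}-C$. The larger of the two lower bounds proves (a).

**(b)** For large $T$, put $\rho=\lceil\log T\rceil$ and $J=\lfloor\log T/\log\rho\rfloor-1$. Suppose that $g(T)<J/4$.

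Run the policy on the fixed valuation $1/2$. The expected number of rejections is less than $J/2$. So for some $t\in\{\rho,\dots,\rho^J\}$, with probability at least $1/2$ no rejection occurs in rounds $t+1,\dots,\rho t$. Call this event $E$. It depends only on the policy's randomness.

Now let each experience equal $1$ with probability $1/t$ and $1/2$ otherwise, and let $v_0=1/2$. With probability at least $1/4$, independently of $E$, the first $t$ experiences all equal $1/2$. When both events occur, the two runs agree through round $\rho t$. Indeed, they agree through round $t$, and the later prices are at most $1/2$ and so are accepted in both. The revenue is then at most $\rho t/2$.

On these events, the conditional mean of $v_m-1/2$ is at least $1/(4t)$ for every $m\ge2t$. Regret is always nonnegative, so $\mathbb E\mathcal R(\rho t)\ge(\rho-2)/32$. This instance has $\sigma^2\le1/t$, and therefore
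$$g(T)\ge g(\rho t)\ge(\rho-2)/32-C_0\rho^{1/3}.$$
For large $T$ this exceeds $J/4$, a contradiction. Thus $g(T)\ge J/4=\Omega(\log T/\log\log T)$. □
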